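\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\ceil}[1]{\lceil#1\rceil}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of the lattice-free rank bounds\\ for packing and covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodur, Del Pia, Dey and Molinaro bounded the split, multi-branch split and lattice-free ranks of packing sets, and the split rank of covering polyhedra, from below in terms of the integrality gap. We derive all of these bounds from one elementary fact: if $m$ convex sets cover $\Z^n$, then any point can be moved into one of them by decreasing its coordinates by a total of at most $m-1$. The proof is the same for the three closures. It gives slightly better constants, and it extends the covering bound to the multi-branch split and lattice-free ranks.

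\medskip
\noindent\textbf{Keywords.} Cutting planes, integrality gap, packing, covering, split closure, lattice-free closure
\end{abstract}

\section{Introduction}

\emph{Split cuts} \cite{CKS}, \emph{multi-branch split cuts} \cite{LR} and \emph{lattice-free cuts} all arise by deleting from a relaxation a set with no integer points and taking the convex hull of what remains; see \cite{DM} for a survey. The \emph{rank} of such a family counts the rounds of cuts required to reach the integer hull. For Chv\'atal--Gomory (CG) cuts \cite{PS} and for aggregation cuts \cite{Agg}, a large \emph{integrality gap} is known to force a large rank on suitable classes of problems.

Bodur, Del Pia, Dey and Molinaro \cite{BDDM} proved bounds of this kind for all three families on packing sets, and for split cuts on covering polyhedra. Their main theorem says that one round of cuts changes the relaxation by at most a constant factor. In the packing case, their proof approximates a general packing set by polyhedra and then treats each family separately. For split cuts it reduces to the plane and analyzes cases there, using the polyhedrality and finite generation of the split closure. The covering case needs another case analysis. To iterate the bound, they also prove that the closures preserve the classes of sets considered.

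We replace these steps by a single rounding statement, which does not mention the relaxation. Its proof uses only separation of a point from a polytope and a count of the tight constraints at a vertex. The packing theorem then follows from one convex combination, and the covering theorem from complementary slackness.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:main} states the results and relates them to earlier work. Sections~\ref{sec:pack} and~\ref{sec:cov} contain the proofs for packing and for covering. The invariance statements of \cite{BDDM} are no longer needed, but we give short proofs of them in Appendix~\ref{sec:app}.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\Delta=\conv\{0,e_1,\dots,e_n\}$, where $e_1,\dots,e_n$ are the unit vectors of $\R^n$. Inequalities between vectors and the roundings $\floor{x}$, $\ceil{x}$ are taken coordinatewise.

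\paragraph{Sets.} The terminology is that of \cite{BDDM}. A \emph{packing set} is a set $Q\subseteq\R^n_+$ that contains the box $\{y \mid 0\le y\le x\}$ whenever it contains $x$. It is \emph{well-behaved} if it contains $e_1,\dots,e_n$. We do not assume that $Q$ is convex, closed or bounded. A \emph{covering polyhedron} is a set $P=\{x\in\R^n_+\mid Ax\ge b\}$ with $A$ and $b$ nonnegative and rational. It is \emph{well-behaved} if it has such a description with $A_{ij}\le b_i$ for all $i,j$.

The integer hull of $X\subseteq\R^n$ is $X^I=\conv(X\cap\Z^n)$. For $c\in\R^n_+$, the numbers $z^{LP}(c)$ and $z^I(c)$ are the suprema of $c^\top x$ over $Q$ and $Q^I$ in the packing case, and the infima over $P$ and $P^I$ in the covering case. We consider a ratio of these numbers only when its denominator is positive and finite.

\paragraph{Closures.} A set $M\subseteq\R^n$ with no integer point is called \emph{strict lattice-free}. A family $\cM$ of such sets defines a closure by
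\[
X^M=\conv(X\setminus M),\qquad \cM(X)=\bigcap_{M\in\cM}X^M .
\]
Let $\cM^{(t)}(X)$ be the result of applying the closure $t$ times. Then $\rank_\cM(X)$ is the least $t$ with $\cM^{(t)}(X)=X^I$, or $\infty$ if there is none. By definition, $X^I\subseteq\cM^{(t)}(X)$ for $t\ge1$, and the closure is \emph{monotone}: $X\subseteq Y$ implies $\cM(X)\subseteq\cM(Y)$. We consider three families.
\begin{itemize}
\item $\cS$ consists of the \emph{split sets} $S(\pi,\pi_0)=\{x\mid \pi_0<\pi^\top x<\pi_0+1\}$ with $(\pi,\pi_0)\in\Z^n\times\Z$. It defines the \emph{split closure}.
\item $\cS^k$, for $k\ge1$, consists of the unions of at most $k$ split sets. It defines the \emph{$k$-branch split closure}.
\item $\cL^k$, for $k\ge2$, consists of the strict lattice-free sets defined by at most $k$ strict linear inequalities with real coefficients. It defines the \emph{$k$-lattice-free closure}.
\end{itemize}
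The nonempty members of $\cL^k$ are the interiors of the lattice-free polyhedra used in \cite{BDDM}. Allowing the empty set does not change any of the closures.

We say that $M$ \emph{has $m$ terms} if $\R^n\setminus M$ is a union of $m$ convex sets, some of which may be empty. The members of $\cS$, $\cS^k$ and $\cL^k$ have $m=2$, $m=2^k$ and $m=k$ terms, respectively. To each family we attach the factor $\min\{m,n+1\}$, that is,
\[
\alpha_{\cS}=2,\qquad \alpha_{\cS^k}=\min\{2^k,n+1\},\qquad \alpha_{\cL^k}=\min\{k,n+1\}.
\]

\section{Main results}
\label{sec:main}

\subsection{Packing}

\subsubsection{The rounding tool}

Both the packing and the covering bounds rest on the following statement, proved in Section~\ref{sec:round}.

\begin{proposition}[Rounding]
\label{prop:round}
Let $M\subseteq\R^n$ be a strict lattice-free set with $m$ terms, and let $d=\min\{m-1,n\}$. For every $x\in\R^n$ there are points $y^-,y^+\notin M$ such that
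\[
\floor{x}\le y^-\le x\le y^+\le\ceil{x}
\qquad\text{and}\qquad
\|x-y^\pm\|_1\le d .
\]
\end{proposition}

Rounding a vertex that has few fractional coordinates is a classical device; see for example \cite{BF}. The closest earlier use is \cite[Proposition~6]{Agg}, where the unit vectors pay for the fractional parts and give integrality gap at most $m+1$ for well-behaved packing problems with $m$ constraints. In \cite{BDDM} that result is applied to $\cS^k$ and $\cL^k$, with one aggregated constraint for each term. For split cuts this route gives the factor $3$ rather than $2$, and so they are treated separately there.

We keep these ideas and make two changes. First, we work in the unit box around $x$, so that no description of the relaxation is needed. Second, only $m-1$ of the terms supply constraints, while the last one supplies the objective function. This saves one fractional coordinate, and split cuts cease to be a special case.

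\subsubsection{Application to the three closures}

\begin{theorem}[Constant approximation]
\label{thm:pack}
Let $\cM\in\{\cS,\cS^k,\cL^k\}$ and let $Q$ be a well-behaved packing set. Then $Q\subseteq\alpha_\cM\,\cM(Q)$. More generally, $Q\subseteq\alpha_\cM^t\,\cM^{(t)}(Q)$ for every integer $t\ge0$.
\end{theorem}

The proof is in Section~\ref{sec:packproof}. If $t=\rank_\cM(Q)$ is finite, the theorem gives $Q\subseteq\alpha_\cM^tQ^I$, and hence $z^{LP}(c)\le\alpha_\cM^t z^I(c)$. Taking logarithms yields the rank bounds.

\begin{corollary}
\label{cor:pack}
For $\cM\in\{\cS,\cS^k,\cL^k\}$ and every well-behaved packing set $Q$,
\[
\rank_\cM(Q)\ \ge\ \sup_{c\in\R^n_+}\left\lceil\frac{\log_2\bigl(z^{LP}(c)/z^I(c)\bigr)}{\log_2\alpha_\cM}\right\rceil .
\]
\end{corollary}

The one-round inclusion and the rank bounds are Theorem~4 and Corollary~1 of \cite{BDDM}, where the factors are $2$, $\min\{2^k,n\}+1$ and $\min\{k,n\}+1$. Our factors are never larger. The last two are smaller by one when $2^k\le n$ and $k\le n$, respectively. For the weaker CG closure, the factor $2$ has a known short proof \cite[Lemma~7]{EFRW}. That proof depends on the cut being obtained by rounding a right-hand side, which is not true of general split cuts.

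The factor $2$ for split cuts was shown to be tight in \cite{BDDM}. One example, given in Section~\ref{sec:tight}, shows this for $\cS$ and $\cL^k$ together, for all $k$ and $n$.

\begin{proposition}[Tightness]
\label{prop:tight}
Let $\cM\in\{\cS,\cL^k\}$ and $0<\beta<\alpha_\cM$. Then some well-behaved packing polyhedron $Q\subseteq\R^n_+$ satisfies $Q\not\subseteq\beta\,\cM(Q)$.
\end{proposition}

\subsection{Covering}

Rounding up instead of down gives the same factors for covering polyhedra. The proof is in Section~\ref{sec:cov}.

\begin{theorem}
\label{thm:cov}
Let $\cM\in\{\cS,\cS^k,\cL^k\}$ and let $P$ be a well-behaved covering polyhedron. Then $\alpha_\cM^tP\subseteq\cM^{(t)}(P)$ for every integer $t\ge0$. In particular $2P\subseteq\cS(P)$, and in this inclusion no smaller factor works for all $P$.
\end{theorem}

As before, we may take $t$ to be the rank when it is finite.

\begin{corollary}
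\label{cor:cov}
For $\cM\in\{\cS,\cS^k,\cL^k\}$ and every well-behaved covering polyhedron $P$,
\[
\rank_\cM(P)\ \ge\ \sup_{c\in\R^n_+}\left\lceil\frac{\log_2\bigl(z^I(c)/z^{LP}(c)\bigr)}{\log_2\alpha_\cM}\right\rceil .
\]
\end{corollary}

For $\cM=\cS$ this recovers Theorem~5(ii) and Corollary~2 of \cite{BDDM}. (The inclusion is printed there as $\frac12P\subseteq\cS(P)$. What is proved, in Proposition~7 of that paper, is $P\subseteq\frac12\cS(P)$.)

The extension to $\cL^k$ was left open in \cite{BDDM}, because $\cL^k(P)$ was not known to be well-behaved. We do not settle that question. We avoid it by applying the one-round bound to a scaled copy of $P$ inside the closure, rather than to the closure itself. This is in the spirit of the method of \cite{CCH,PS}, which exhibits explicit points that survive each round of CG cuts. We do not claim that the covering factors are best possible for large $k$; for the $k$-aggregation closure, a factor of order $\log k$ is known \cite[Theorem~5]{Agg}.

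\section{Proofs for packing problems}
\label{sec:pack}

\subsection{Proof of Proposition \ref{prop:round}}
\label{sec:round}

It is enough to find $y^-$, since the same statement for $-M$ and $-x$ then gives $y^+$. Write $\R^n\setminus M=C_1\cup\dots\cup C_m$ with each $C_i$ convex. Let $B=\{w\mid\floor{x}\le w\le\ceil{x}\}$, and consider the (possibly empty) polytopes
\[
K_i=\conv(B\cap C_i\cap\Z^n)+d\Delta,\qquad i\in[m].
\]
If $x\in K_i$ for some $i$, then $x\in y^-+d\Delta$ for some $y^-\in B\cap C_i$, and we are done.

Otherwise, for each $i$ choose $a_i\in\R^n$ with $a_i^\top w<a_i^\top x$ for all $w\in K_i$. The polytope
\[
\{w\in B\mid a_i^\top w=a_i^\top x\ \text{ for } i=1,\dots,m-1\}
\]
contains $x$. Let $u$ be a vertex of it that maximizes $a_m^\top w$. Then $a_i^\top u\ge a_i^\top x$ for all $i\in[m]$, so $u$ lies in no $K_i$.

On the other hand, $n$ linearly independent constraints are tight at $u$, and all but at most $m-1$ of them are integer bounds on coordinates. So $u$ has at most $d$ fractional coordinates, and $u\in\floor{u}+d\Delta$. The point $\floor{u}$ is an integer point of $B$, so it lies in some $C_i$. Hence $u\in K_i$, a contradiction. \qed

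\subsection{Proof of Theorem \ref{thm:pack}}
\label{sec:packproof}

Put $\alpha=\alpha_\cM$, and let $x\in Q$ and $M\in\cM$. By Proposition~\ref{prop:round}, we have $x=y+(\alpha-1)s$ with $y\notin M$, $0\le y\le x$ and $s\in\Delta$. Since $Q$ is a packing set, $y\in Q\setminus M$. Since $Q$ is well-behaved, $s\in\Delta\subseteq Q^I\subseteq Q^M$. Therefore
\[
\frac{x}{\alpha}=\frac1\alpha\,y+\Bigl(1-\frac1\alpha\Bigr)s\ \in\ Q^M .
\]
As $x$ and $M$ were arbitrary, $\alpha^{-1}Q\subseteq\cM(Q)$. This is the case $t=1$, and the case $t=0$ is trivial.

Suppose the claim holds for some $t\ge1$. Then $Q_t=\alpha^{-t}Q\cup\Delta$ is a well-behaved packing set contained in $\cM^{(t)}(Q)$. The case $t=1$ for $Q_t$ and monotonicity give
\[
\alpha^{-(t+1)}Q\subseteq\alpha^{-1}Q_t\subseteq\cM(Q_t)\subseteq\cM^{(t+1)}(Q),
\]
which completes the induction. \qed

\subsection{Proof of Proposition \ref{prop:tight}}
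\label{sec:tight}

Let $d=\alpha_\cM-1$, so that $1\le d\le n$. For rational $\epsilon\in(0,1)$, define
\begin{align*}
Q&=\Bigl\{x\in\R^n_+\Bigm| x_1\le2-\epsilon,\quad x_j+\epsilon\textstyle\sum_{\ell\ne j}x_\ell\le1\ \ (2\le j\le d)\Bigr\},\\
M&=\{x\in\R^n\mid x_1<2,\quad x_j<1\ \ (2\le j\le d),\quad x_1+\dots+x_d>1\}.
\end{align*}
Then $Q$ is a well-behaved packing polyhedron. The set $M$ has no integer point, is defined by $d+1$ inequalities, and equals $S(e_1,1)$ when $d=1$. Thus $M\in\cM$.

No point of $Q$ has $x_1\ge2$, and for $2\le j\le d$ the only point of $Q$ with $x_j\ge1$ is $e_j$. Hence $x_1+\dots+x_d\le1$ holds on $Q\setminus M$, and so on $\cM(Q)$. Fix $\theta$ with $\beta/(d+1)<\theta<1$. For small $\epsilon$, the point $\theta(e_1+\sum_{j\in[d]}e_j)$ lies in $Q$. Its first $d$ coordinates sum to $\theta(d+1)>\beta$, so it is not in $\beta\,\cM(Q)$. \qed

\section{Proofs for covering problems}
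\label{sec:cov}

Call a set $X$ \emph{upward closed} if $X+\R^n_+=X$.

\begin{lemma}
\label{lem:up}
Let $P$ be a covering polyhedron. If $M\in\cS^k$, then $P^M$ is upward closed. If $M\in\cL^k$, then $P^{M'}$ is upward closed for some $M'\in\cL^k$ containing $M$.
\end{lemma}

\begin{proof}
By convexity, $P^M$ is upward closed provided that, for all $y\notin M$ and $j\in[n]$, we have $y+\tau e_j\notin M$ for all large $\tau$. Members of $\cS^k$ have this property, because each $\pi^\top(y+\tau e_j)$ is constant in $\tau$ or tends to $\pm\infty$.

For $M\in\cL^k$, let $M'$ be defined by a minimal subsystem of the inequalities of $M$ with no integer solution, written as $Gx<h$. The property holds for $M'$ if every nonzero column of $G$ has a positive entry. Suppose column $j$ is nonzero and nonpositive. By minimality, the rows with $G_{ij}=0$ have an integer solution $v$. Then $v+\tau e_j\in M'$ for large integers $\tau$, a contradiction.
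\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Put $\alpha=\alpha_\cM$ and assume $P\ne\emptyset$. We first show that $\alpha P\subseteq P^M$ for each $M\in\cM$. Enlarging $M$ only shrinks $P^M$, so by Lemma~\ref{lem:up} we may assume that $P^M$ is upward closed. For each vertex $v$ of $P$, let $v^+$ be the point $y^+$ that Proposition~\ref{prop:round} gives for $x=v$. Then $v^+\in P\setminus M$, so $P^M$ contains the polyhedron
\[
R=\conv\{v^+\mid v\text{ is a vertex of }P\}+\R^n_+ .
\]

Let $c^\top x\ge\delta$ be valid for $R$; necessarily $c\ge0$. Let $v$ be a vertex minimizing $c^\top x$ over $P$, and let $\lambda\ge0$ be an optimal dual solution. By complementary slackness and well-behavedness,
\[
c_j=\sum_i\lambda_iA_{ij}\le\sum_i\lambda_ib_i=c^\top v\qquad\text{whenever } v_j>0 .
\]
Since $v\le v^+\le\ceil{v}$, the vector $v^+-v$ is nonnegative and vanishes wherever $v$ does. Its entries sum to at most $\alpha-1$. Hence, for every $x\in P$,
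\[
\delta\le c^\top v^+\le c^\top v+(\alpha-1)\,c^\top v\le c^\top(\alpha x).
\]
Thus $\alpha P\subseteq R\subseteq P^M$, and so $\alpha P\subseteq\cM(P)$.

The polyhedron $\alpha^tP=\{x\in\R^n_+\mid Ax\ge\alpha^tb\}$ is again well-behaved. So if $\alpha^tP\subseteq\cM^{(t)}(P)$, then $\alpha^{t+1}P\subseteq\cM(\alpha^tP)\subseteq\cM^{(t+1)}(P)$, and the claim follows by induction.

For tightness, take $P=\{x\in\R^n_+\mid x_1\ge1+\epsilon\}$ with $\epsilon>0$ small and rational. The split set $S(e_1,1)$ gives the cut $x_1\ge2$, so $\beta P\subseteq\cS(P)$ forces $\beta\ge2/(1+\epsilon)$.
\end{proof}

\appendix
\section{Additional proofs}
\label{sec:app}

The next two statements are Theorems~3 and~5(i) of \cite{BDDM}. Neither is used above. Write $p_j(x)=x-x_je_j$. The first proof uses the same modification of $M$ as \cite[Theorem~1]{BDDM}, but works with points rather than inequalities.

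\begin{proposition}
If $Q$ is a packing set and $\cM\in\{\cS,\cS^k,\cL^k\}$, then $\cM(Q)$ is a packing set.
\end{proposition}

\begin{proof}
Since $\cM(Q)$ is a convex subset of $\R^n_+$, it suffices to show that each $p_j$ maps it into itself. For $M\in\cM$, the set $N=p_j^{-1}(M)$ is obtained by setting the coefficients of $x_j$ to zero in the description of $M$. It has no integer point, so $N\in\cM$. The linear map $p_j$ sends $Q\setminus N$ into $Q\setminus M$. Hence $p_j(\cM(Q))\subseteq p_j(Q^N)\subseteq Q^M$ for every $M\in\cM$.
\end{proof}

\begin{proposition}
If $P$ is a well-behaved covering polyhedron, then so is $\cS(P)$.
\end{proposition}

\begin{proof}
Assume $P\neq\emptyset$. Fix $j$, and put $\phi(x)=p_j(x)/(1-x_j)$ for $x_j<1$. We claim that $\phi(x)\in\cS(P)$ whenever $x\in\cS(P)$ and $x_j<1$.

Given $S=S(\pi,\pi_0)$, let $S'=S(\pi',\pi_0)$, where $\pi'$ is $\pi$ with its $j$th entry replaced by $\pi_0$. If $y\in P\setminus S'$ and $y_j<1$, then
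\[
A\,p_j(y)\ge(1-y_j)\,b
\qquad\text{and}\qquad
\pi^\top\phi(y)-\pi_0=\frac{(\pi')^\top y-\pi_0}{1-y_j}\notin(0,1),
\]
so $\phi(y)\in P\setminus S$. Write $x$ as a convex combination $\sum_\ell\mu_\ell y^\ell$ of points of $P\setminus S'$. Let $I=\{\ell\mid y^\ell_j<1\}$, $w_\ell=\mu_\ell(1-y_j^\ell)$ and $w=\sum_{\ell\in I}w_\ell$. Then $w\ge1-x_j>0$, and
\[
\phi(x)\ \ge\ \frac{p_j(x)}{w}\ \ge\ \sum_{\ell\in I}\frac{w_\ell}{w}\,\phi(y^\ell)\ \in\ P^S .
\]
By Lemma~\ref{lem:up}, $\phi(x)\in P^S$. This proves the claim.

The split closure of a rational polyhedron is a rational polyhedron \cite{CKS}, and $\cS(P)$ is upward closed by Lemma~\ref{lem:up}. So $\cS(P)$ is described by $x\ge0$ and finitely many rational inequalities $c^\top x\ge\delta$ with $c\ge0$ and $\delta>0$. Any valid inequality of this form stays valid when $c_j$ is replaced by $\delta$. This is clear at points with $x_j\ge1$, and at the other points it follows from $c^\top\phi(x)\ge\delta$. Lowering the coefficients that exceed $\delta$ in this way, one at a time, gives a well-behaved description of $\cS(P)$.
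\end{proof}

\end{document}
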